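\documentclass[leqno]{amsart}
\usepackage{amssymb,amsthm,amsmath}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\renewcommand{\P}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{The Range of Slud's Binomial Tail Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Slud's bound compares a binomial tail with its normal approximation. For the central tail of
$n\geq2$ tosses, it is shown to hold exactly up to a bias of $1/2+(2n)^{-1/3}+O(n^{-2/3})$, which
determines how far Telgarsky's extension of it can go. For any threshold $0<k<n$, the biases at which
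it fails form one or two intervals, the second appearing at $k=n/2+(9/8+o(1))n^{2/3}$. For a bias of at
most $1/2$, it holds at every $k\leq n$ if and only if it holds at $k=n$. Under Slud's own conditions,
the fraction $\min\{(n+k)/(3n),1/2\}$ of the mass at $k$ may be added to the bound. This contains a
conjecture of Telgarsky, and when $k\leq n/2$ no larger function of $k/n$ will do.
\end{abstract}

\maketitle

\section{Introduction}
Write $B(p,n)$ for the number of heads in $n$ independent tosses of a coin with bias $p\in(0,1)$, and
put $q=1-p$. Let $\phi$ be the standard normal density and $Q(u)=\int_u^\infty\phi$. For an integer
$0\leq k\leq n$, \emph{Slud's bound} is the inequality
\begin{equation}
\label{eq:slud}
\P[B(p,n)\geq k]\geq Q(z),\qquad z=\frac{k-np}{\sqrt{npq}}.
\end{equation}
Slud \cite{slud} proved it when $k\geq np$ and either (a) $p\leq1/4$ or (b) $k\leq nq$. For the central
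threshold $k=\lceil n/2\rceil$, Telgarsky \cite[Theorem B.1]{telgarsky} carried it beyond $p=1/2$, by
about $n^{-1/3}/6$ for even $n$ and $n^{-1/2}/2$ for odd $n$. He also reported numerical evidence that
the bound eventually fails, and that the last admissible $p$ tends to $1/2$. The first result locates
this point.

\begin{thm}
\label{thm:central}
When $n\geq2$ and $k=\lceil n/2\rceil$, there is a $p_n<1$ such that \eqref{eq:slud} holds if and only
if $p\leq p_n$. Moreover,
\begin{equation}
\label{eq:central}
\frac12+(2n)^{-1/3}-\frac1n<p_n<\frac12+(2n)^{-1/3}+(2n)^{-2/3}.
\end{equation}
\end{thm}

Thus Telgarsky's exponent is optimal for even $n$, where the constant $1/6$ can be raised to
$2^{-1/3}$ and no further, while for odd $n$ the exponent itself improves. Other thresholds need not
have a single critical bias. The failures of the bound nonetheless have a simple shape in each of the
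three parameters.

\begin{thm}
\label{thm:shape}
\leavevmode
\begin{enumerate}
\item[(i)] When $0<k<n$, the set of $p$ at which \eqref{eq:slud} fails is $I_{n,k}\cup(p_{n,k},1)$,
where $k/n<p_{n,k}<1$ and $I_{n,k}$ is an open, possibly empty, subinterval of $(0,k/n)$.
\item[(ii)] When $p\leq1/2$ and $k<n$, failure at $(n,k,p)$ implies failure at $(n,k+1,p)$.
Hence, for $p\leq1/2$, \eqref{eq:slud} holds for all $0\leq k\leq n$ if and only if
$p^n\geq Q(\sqrt{nq/p})$.
\item[(iii)] Failure at $(n,k,p)$ implies failure at $(n',k',p)$ whenever $n'>n$ and $k'/n'=k/n$.
\item[(iv)] For each $\delta>0$ and all large $n$, the interval $I_{n,k}$ is empty when
$0<k\leq n/2+(9/8-\delta)n^{2/3}$, and nonempty when $n/2+(9/8+\delta)n^{2/3}\leq k<n$.
\end{enumerate}
\end{thm}

The proofs start from an integral form of the tail, set up in Section~\ref{sec:cubic}, whose integrand
is controlled by a cubic with roots $0$, $k/n$ and $1$. Section~\ref{sec:surplus} uses it to improve the
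value of the bound: on a range containing both of Slud's conditions,
\begin{equation}
\label{eq:surplus}
\P[B(p,n)\geq k]\geq Q(z)+\min\left\{\frac{n+k}{3n},\frac12\right\}\P[B(p,n)=k].
\end{equation}
The case $k=n/2$ is Conjecture~6.3 of \cite{telgarsky}. For $0<k\leq n/2$ the best possible coefficient
turns out to be the binomial analogue of a constant of Ramanujan, and $(n+k)/(3n)$ is its infimum at
the given ratio $k/n$.

Section~\ref{sec:fail} proves the first three parts of Theorem~\ref{thm:shape}, and
Section~\ref{sec:related} explains what earlier bounds do and do not give. Finally,
Section~\ref{sec:window} shows that the boundary of validity near $k/n=p=1/2$ is asymptotically a cubic
curve, which yields part (iv). The estimates behind \eqref{eq:central} are in
Appendix~\ref{sec:pf_central}.

\section{Binomial Tails via a Cubic}
\label{sec:cubic}
Throughout, $a=k/n$, $T=\P[B(p,n)\geq k]$, $b=\P[B(p,n)=k]$, and
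\[
D(a,p)=a\ln\frac ap+(1-a)\ln\frac{1-a}q,\qquad r=\sgn(a-p)\sqrt{2nD(a,p)}.
\]
In this section $0<k<n$. Set $v=na(1-a)$ and $\kappa=\sqrt{2\pi v}\binom nka^k(1-a)^{n-k}$. Then
\begin{equation}
\label{eq:mass}
b=\frac{\kappa\,\phi(r)}{\sqrt v},\qquad \kappa>e^{-1/(12v)},
\end{equation}
where the inequality follows from Stirling's formula \cite[Chapter II, (9.15)]{feller} and
$1/v=1/k+1/(n-k)$.

\begin{defn}
Put $\eta=r/\sqrt v$. For fixed $a$, this is a decreasing bijection from $p\in(0,1)$ onto $\R$ which
does not involve $n$. For $\eta\neq0$, define
\[
W(\eta)=\frac{aq}{a-p},\qquad g(\eta)=W(\eta)-\frac1\eta.
\]
Also set $g(0)=c=(1+a)/3$ and $h(\eta)=1+\eta g(\eta)>0$. Lastly, define
\[
\theta=\frac{T-Q(z)}b,\qquad\omega=\frac{T-Q(r)}b,
\]
and let $R_{n,k}$ be the common value of $\theta$ and $\omega$ at $p=a$.
\end{defn}

Slud's bound is the statement $\theta\geq0$. The quantity $\omega$ is easier to handle, and is studied
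first.

\begin{rem}
\label{rem:reflect}
Replacing $(k,p)$ by $(n-k,q)$ preserves $v$, $\kappa$ and $b$, negates $z$, $r$ and $\eta$, and sends
$T$ to $1-T+b$. Each of $W$, $g$, $c$ and $\omega$ is therefore replaced by one minus itself.
\end{rem}

Let $C(u)=u(u-a)(u-1)$, and note that $c$ is the mean of its roots. Direct computation gives
\[
C(W)=\frac{a^2(1-a)^2pq}{(a-p)^3},\qquad
\frac{dW}{dp}=\frac{a(1-a)}{(a-p)^2},\qquad
\frac{d}{dp}\frac{\eta^2}2=\frac{p-a}{a(1-a)pq},
\]
so that $d(\eta^2/2)/dW=-1/C(W)$. As $\eta$ decreases from $\infty$ to $0$, $W(\eta)$ runs from $1$ to
$\infty$ and $W(-\eta)$ runs from $0$ to $-\infty$. Consequently
\begin{equation}
\label{eq:cubic}
\frac{\eta^2}2=\int_{W(\eta)}^\infty\frac{du}{C(u)}=\int_{-\infty}^{W(-\eta)}\frac{du}{|C(u)|}
\qquad(\eta>0).
\end{equation}

\begin{lem}
\label{lem:g}
The function $g$ is strictly increasing, takes values in $(0,1)$, and satisfies $g(\eta)=c+O(|\eta|)$
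with an absolute constant. When $a<1/2$ and $\eta>0$,
\begin{equation}
\label{eq:gsym}
c<\frac{g(\eta)+g(-\eta)}2<\frac12.
\end{equation}
\end{lem}
\begin{proof}
For the first sentence, Remark~\ref{rem:reflect} allows taking $\eta>0$. Inserting
$(u-1)^3<C(u)<u^3$ into \eqref{eq:cubic} gives $W-1<1/\eta<W$, that is, $0<g<1$. Inserting instead
$C(u)=(u-c)^3(1+O(u^{-2}))$, which holds uniformly in $a$ as $u\to\infty$, gives
$1/\eta=W-c+O(1/W)$. Thus $g=c+O(\eta)$ for small $\eta$, and hence for all $\eta$.

For $u>1$, the arithmetic-geometric mean inequality gives
\[
\frac{C'(u)}{3C(u)}=\frac13\left(\frac1u+\frac1{u-a}+\frac1{u-1}\right)>C(u)^{-1/3},
\]
or equivalently $-(C^{-2/3})'>2/C$. Integrating over $(W,\infty)$ yields $C(W)^{-2/3}>\eta^2$, and so
$g'(\eta)=\eta^{-2}-\eta C(W)>0$.

Now let $a<1/2$ and $\lambda\in\{c,1/2\}$. If $y>1-\lambda$, then $\lambda-y<0$ and
\[
C(\lambda+y)-|C(\lambda-y)|=2C(\lambda)+6(\lambda-c)y^2.
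\]
For $\lambda=c$ this is negative, because $a<c<1$. Writing $W(\eta)=c+y_0$, \eqref{eq:cubic} then shows
that
\[
\int_{-\infty}^{W(-\eta)}\frac{du}{|C(u)|}=\int_{y_0}^\infty\frac{dy}{C(c+y)}
>\int_{-\infty}^{c-y_0}\frac{du}{|C(u)|},
\]
whence $g(\eta)+g(-\eta)=W(\eta)+W(-\eta)>2c$. For $\lambda=1/2$ the difference equals
$(1-2a)(y^2-1/4)>0$, and the same comparison goes the other way.
\end{proof}

\begin{lem}
\label{lem:rep}
For every real $\lambda$,
\begin{equation}
\label{eq:rep}
T-\lambda b=\kappa\int_r^\infty
\left[1+\frac u{\sqrt v}\left(g\Big(\frac u{\sqrt v}\Big)-\lambda\right)\right]\phi(u)\,du.
\end{equation}
Furthermore, $\kappa<1$, and $\kappa$ is strictly increasing in $n$ when $a$ is fixed.
\end{lem}
\begin{proof}
From $dT/dp=kb/p$ and $r\,dr/dp=n(p-a)/(pq)$ it follows that
\begin{equation}
\label{eq:dT}
\frac{dT}{dr}=-rWb=-\kappa h(\eta)\phi(r).
\end{equation}
Also $db/dr=-rb$, and both $T$ and $b$ vanish as $r\to\infty$; this proves \eqref{eq:rep}. Taking
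$\lambda=0$ and $r\to-\infty$,
\[
\frac1\kappa=1+\int_0^\infty\frac u{\sqrt v}
\left(g\Big(\frac u{\sqrt v}\Big)-g\Big(-\frac u{\sqrt v}\Big)\right)\phi(u)\,du.
\]
By Lemma~\ref{lem:g}, the integrand is positive and strictly decreasing in $v$.
\end{proof}

\begin{lem}
\label{lem:omega}
The function $\omega$ is nonincreasing on $0<p\leq a$, where it satisfies
\begin{equation}
\label{eq:omega}
\min\{c,1/2\}\leq R_{n,k}\leq\omega\leq c+O(\eta+v^{-1/2})
\end{equation}
with an absolute constant. For every $p\in(0,1)$, $0<\omega<1$.
\end{lem}
\begin{proof}
Fix $p_0\leq a$, let $r_0\geq0$ be the corresponding value of $r$, and take $\lambda=\omega(p_0)$. By
\eqref{eq:rep},
\[
H(r):=T-\lambda b-Q(r)=\int_r^\infty f\phi,\qquad
f(u)=\kappa-1+\frac{\kappa u}{\sqrt v}\left(g\Big(\frac u{\sqrt v}\Big)-\lambda\right).
\]
On $[0,\infty)$, $f$ is negative as long as $g\leq\lambda$, and is increasing afterwards. It therefore
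changes sign at most once, from negative to positive. Since $H(r_0)=H(\infty)=0$, it follows that
$H\geq0$ on $[r_0,\infty)$. In other words, $\omega(p)\geq\omega(p_0)$ for $p\leq p_0$.

At $p=a$, subtracting the integral for $1-T$ from the integral for $T$ gives
\[
R_{n,k}=\int_0^\infty\frac{g(u/\sqrt v)+g(-u/\sqrt v)}2\,ue^{-u^2/2}\,du.
\]
So $c<R_{n,k}<1/2$ when $a<1/2$, by \eqref{eq:gsym}. By Remark~\ref{rem:reflect}, $R_{n,k}>1/2$ when
$a>1/2$, and $R_{n,k}=1/2$ when $a=1/2$.

For the upper bound, let $r\geq0$. Using $\kappa<1$ and substituting $s=(u^2-r^2)/2$ in \eqref{eq:rep},
\[
\omega<\frac{T-\kappa Q(r)}b=\int_0^\infty g\left(\sqrt{\eta^2+2s/v}\right)e^{-s}\,ds.
\]
By Lemma~\ref{lem:g}, the right side is $c+O(\eta+v^{-1/2})$ and is less than $1$. Thus $0<\omega<1$ for
$p\leq a$, and Remark~\ref{rem:reflect} covers $p>a$.
\end{proof}

\section{Sharpening the Bound}
\label{sec:surplus}
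Passing from $\omega$ to $\theta$ requires comparing $r$ with $z$. For $0<a\leq1$, set
\[
J(a,p)=\frac{r^2-z^2}n=2D(a,p)-\frac{(a-p)^2}{pq}.
\]
With subscripts denoting partial derivatives,
\begin{equation}
\label{eq:J}
\begin{gathered}
J_p=\frac{(a-p)^2(1-2p)}{(pq)^2},\\
J_a=2\ln\frac{aq}{(1-a)p}-\frac{2(a-p)}{pq},\qquad
J_{aa}=\frac2{a(1-a)}-\frac2{pq}.
\end{gathered}
\end{equation}
As a function of $p$, $J$ is strictly increasing up to $1/2$ and strictly decreasing afterwards. It
vanishes at $p=a$ (as a limit if $a=1$), and tends to $-\infty$ at each endpoint of $(0,1)$ other than
$a$. This justifies the following definition.

\begin{defn}
For $a\neq1/2$, let $p^*(a)$ be the unique zero of $J(a,\cdot)$ other than $a$; it lies on the opposite
side of $1/2$ from $a$. Set $p^*(1/2)=1/2$.
\end{defn}

For example, $p^*(1)=0.2846\ldots$ is the root of $2\ln(1/p)=q/p$ in $(0,1/2)$.

\begin{lem}
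\label{lem:curve}
The sign of $r-z$ is that of $(a-p)^2(p-p^*(a))$. When $a\geq1/2$,
\[
p^*(a)\geq\max\{1-a,\,p^*(1)\}.
\]
\end{lem}
\begin{proof}
By the preceding discussion, $J$ has the sign of $(a-p)(p-p^*(a))$. Since $r+z$ has the sign of $a-p$,
the first claim follows. For the second, take $p<1/2<a$. The function $J(\cdot,p)$ vanishes together
with its derivative at $p$, is concave on $[p,q]$, and is convex on $[q,1]$. Hence $J(a,p)\leq0$ if
$a\leq q$, and also if $J(1,p)\leq0$. In either case $p\leq p^*(a)$.
\end{proof}

\begin{thm}
\label{thm:surplus}
Let $0<k\leq n$ and $\bar p=\min\{a,p^*(a)\}$. Then \eqref{eq:surplus} holds for all $p\leq\bar p$. When
$k<n$, the largest $\lambda$ such that $T\geq Q(z)+\lambda b$ for all $p\leq\bar p$ is $\theta(\bar p)$.
When $k\leq n/2$, this coefficient is
\[
R_{n,k}=\frac{1/2-\P[B(k/n,n)<k]}{\P[B(k/n,n)=k]},
\]
and it tends to $(1+a)/3$ as $n\to\infty$ with $a$ fixed.
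\end{thm}

By Lemma~\ref{lem:curve}, each of Slud's two conditions implies $p\leq\bar p$. So wherever Slud proved
his bound, it holds with $b/3$ to spare, and $1/3$ is the best absolute constant.

\begin{proof}
For $p\leq\bar p$, Lemma~\ref{lem:curve} gives $0\leq r\leq z$, with $r=z$ at $\bar p$. If $k<n$, then
by Lemma~\ref{lem:omega},
\[
\theta(p)\geq\omega(p)\geq\omega(\bar p)=\theta(\bar p)\geq R_{n,k}\geq\min\{c,1/2\}.
\]
If $k\leq n/2$, then $\bar p=a$, and \eqref{eq:omega} with $\eta=0$ gives the limit. If $k=n$, then
$Q(z)\leq Q(r)\leq e^{-r^2/2}/2=p^n/2=T-b/2$.
\end{proof}

\begin{rem}
\label{rem:conj}
For even $m$, conditioning on the last toss gives (as in \cite[Remark 2.4]{telgarsky})
\begin{equation}
\label{eq:parity}
\P[B(p,m-1)\geq m/2]=\P[B(p,m)\geq m/2]-\tfrac12\P[B(p,m)=m/2].
\end{equation}
Telgarsky's conjecture states that this is at least $Q((1/2-p)\sqrt{m/(pq)})$ when $p<1/2$, which is
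Theorem~\ref{thm:surplus} with $a=1/2$. The coefficient $1/2$ is optimal for each $m$. This one case
also has a shortcut: \eqref{eq:parity} is the tail of Student's distribution with $m$ degrees of freedom
at the same point, and Student's tails are well known to exceed the normal ones.
\end{rem}

\section{Where the Bound Fails}
\label{sec:fail}
The three parameters are varied one at a time, starting with $p$. Here the count of failure intervals
reduces to counting the roots of a quartic.

\begin{proof}[Proof of Theorem~\ref{thm:shape}\textup{(i)}]
Put $x=e^t=p(1-a)/(qa)$, so that
\[
p=\frac{ax}{1-a+ax},\qquad\frac{dp}{dt}=pq,\qquad
z=-2\sqrt v\sinh\frac t2,\qquad z^2=\frac{v(1-x)^2}x.
\]
The function $G(t)=T-Q(z)$ vanishes at $\pm\infty$, and $G(0)>0$ because $R_{n,k}>0$. Its derivative is
$kqb-\sqrt v\cosh(t/2)\phi(z)$, which by \eqref{eq:mass} has the sign of
\begin{equation}
\label{eq:L}
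L(t)=\ln\kappa+\frac{z^2-r^2}2+\ln\frac q{1-a}-\ln\cosh\frac t2.
\end{equation}
Here $L(0)=\ln\kappa<0$, and \eqref{eq:J} gives
\[
L'(t)=(z^2-1)\left(p-\frac12\right)-\frac x{1+x}.
\]
In particular $L'\to\pm\infty$ as $t\to\pm\infty$, so $L\to\infty$ at both ends.

First take $t<0$. Multiplying $L'$ by $2x(1+x)(1-a+ax)$ produces the quartic
\[
\big(v(1-x)^2-x\big)(ax-1+a)(1+x)-2x^2(1-a+ax).
\]
It is negative at $x=0$ and $x=1$, and has a positive leading coefficient. So it has a root beyond $1$,
and changes sign at most twice in $(0,1)$. Hence $L$ has at most three negative zeros. As $L$ starts out
positive, $G$ has at most one local minimum in $(-\infty,0)$. Every component of $\{t<0:G(t)<0\}$
contains a local minimum, so there is at most one component.

Now take $t>0$. If $p\leq1/2$, then $L'\leq1/2-p-x/(1+x)<0$. If $p>1/2$ and $z^2\leq1$, again $L'<0$.
What remains is a half-line, on which $L'$ has the sign of
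\[
\left(p-\tfrac12\right)\left[v(x-1)(1-x^{-2})-1-x^{-1}\right]-1.
\]
The square bracket equals $(z^2-1)(1+1/x)$, so both factors are positive there, and both are increasing.
Thus $L$ first decreases and then increases, and has exactly one positive zero $t_1$. It follows that
$G$ strictly decreases on $[0,t_1]$, and strictly increases to $0$ on $[t_1,\infty)$. So $G$ has exactly
one positive zero, beyond which it is negative.
\end{proof}

\begin{rem}
\label{rem:I}
The proof shows that \eqref{eq:slud} fails whenever $p>a$ and $L\geq0$. Also, by
Theorem~\ref{thm:surplus} and Lemma~\ref{lem:curve}, $I_{n,k}$ is empty when $a\leq1/2$, and is contained
in $(1-a,a)$ otherwise.
\end{rem}

Next consider $k$. By Lemma~\ref{lem:omega}, a failure requires $r$ to exceed $z$ by a definite margin.
When $p\leq1/2$, that margin forces the binomial masses to decay faster than the normal ones from $k$
onwards.

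\begin{lem}
\label{lem:quartic}
When $p\leq1/2$ and $p\leq a<1$, $(a-p)J_a\geq4J$.
\end{lem}
\begin{proof}
As a function of $a$, the difference of the two sides vanishes at $a=p$ together with its first two
derivatives. Its third derivative is $(a-p)K'(a)-K(a)$, where $K(a)=J_{aaa}=2(1-a)^{-2}-2a^{-2}$. The
function $K$ is increasing, vanishes at $1/2$, and is convex on $[1/2,1)$. So $K(a)\leq0$ for
$a\leq1/2$, and $K(a)\leq(a-1/2)K'(a)$ for $a\geq1/2$. In both cases the third derivative is nonnegative.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:shape}\textup{(ii)}]
Suppose $T<Q(z)$, so that $0<k<n$. Since $T>Q(r)$, it must be that $r>z$, and thus $p^*(a)<p\leq1/2$. It
follows that $a>1/2$ and $z>0$. By Lemma~\ref{lem:curve}, also $p>1/4$ and $a>q$.

Put $V=npq$ and $y=(a-p)/(pq)$. Then $0<y<1/p<4$, and $v\leq V$ gives $z/\sqrt v\geq y$. As $k\geq2$ and
$n-k\geq1$, $v\geq2/3$, and so $\kappa>7/8$ by \eqref{eq:mass}. Lemma~\ref{lem:omega} gives
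$T\geq Q(r)+b/2$, whence
\[
\frac{\kappa\phi(r)}{2\sqrt v}<Q(z)-Q(r)\leq\int_z^r\frac uz\,\phi(u)\,du=\frac{\phi(z)-\phi(r)}z.
\]
Therefore $e^{nJ/2}>1+7y/16\geq e^{y/4}$, the last step by convexity on $[0,4]$ and $e<11/4$. So
$J>y/(2n)$, and Lemma~\ref{lem:quartic} yields $J_a(a,p)>2/V$. Because $J(\cdot,p)$ is convex on $[q,1]$,
also $J_a(j/n,p)>2/V$ for $k\leq j<n$. Writing $b_j=\P[B(p,n)=j]$ and using \eqref{eq:J},
\[
\frac{b_{j+1}}{b_j}<\frac{(n-j)p}{jq}<\exp\left(-\frac{j+1-np}V\right)\qquad(k\leq j<n).
\]

Let $Y$ be normal with mean $np$ and variance $V$, and put $\nu_j=\P[j\leq Y<j+1]$. For $j\geq k$ the
density of $Y$ decreases on this cell, so the conditional mean of $Y$ there is at most $j+1/2$. By
Jensen's inequality,
\[
\frac{\nu_{j+1}}{\nu_j}=\E\left[e^{-(Y-np+1/2)/V}\,\middle|\,j\leq Y<j+1\right]
\geq\exp\left(-\frac{j+1-np}V\right).
\]
Hence $b_j/\nu_j$ is nonincreasing for $j\geq k$, and
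\[
\frac{\sum_{j>k}b_j}{\sum_{j>k}\nu_j}\leq\frac{\sum_{j\geq k}b_j}{\sum_{j\geq k}\nu_j}
=\frac T{Q(z)}<1.
\]
This is failure at $k+1$. The stated criterion is \eqref{eq:slud} at $k=n$.
\end{proof}

The dependence on $n$ follows from a monotonicity property of the tail itself. Its proof uses the Mills
ratio $M=Q/\phi$, and the fact that
\begin{equation}
\label{eq:mills}
uM(u)=\int_0^\infty e^{-s-s^2/(2u^2)}\,ds\quad\text{is strictly increasing for }u>0.
\end{equation}

\begin{thm}
\label{thm:probit}
When $p\in(0,1)$ and $a\in(0,1)$ is rational,
\[
n^{-1/2}\,Q^{-1}\big(\P[B(p,n)\geq an]\big)
\]
is strictly increasing along those $n$ for which $an$ is an integer.
\end{thm}
\begin{proof}
Fix $n$, and regard $\zeta=Q^{-1}(T)$ as a function of $r$. It is an increasing bijection of $\R$, and
$\zeta<r$ since $\omega>0$. By \eqref{eq:dT},
\begin{equation}
\label{eq:zeta}
\zeta'\phi(\zeta)=\kappa h(\eta)\phi(r).
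\end{equation}
The difference $r^2-\zeta^2$ is negative for $r\leq0$. It is also strictly increasing for $r>0$. This is
clear where $\zeta\leq0$. Where $\zeta>0$, note that $h$ increases on $[0,\infty)$, so \eqref{eq:rep}
gives $Q(\zeta)=T\geq\kappa h(\eta)Q(r)$. Then \eqref{eq:zeta} and \eqref{eq:mills} give
$\zeta\zeta'\leq\zeta M(\zeta)/M(r)<r$, as required.

Let $n_1>n$ have the same ratio $a$, with associated quantities $v_1$, $\kappa_1$ and $T_1$. Put
$\psi=\zeta/\sqrt v$, and consider $\Delta=Q(\sqrt{v_1}\,\psi)-T_1$ as a function of $\eta$. It vanishes
at $\pm\infty$, and by \eqref{eq:dT} and \eqref{eq:zeta},
\[
\Delta'(\eta)=\sqrt{v_1}\,h(\eta)\,\phi(\sqrt{v_1}\,\eta)
\left[\kappa_1-\kappa\,e^{(v_1-v)(\eta^2-\psi^2)/2}\right].
\]
Since $\kappa_1>\kappa$, the bracket is positive for $\eta\leq0$, and it is strictly decreasing for
$\eta>0$. So $\Delta$ rises and then falls, and is positive everywhere. This says
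$Q^{-1}(T_1)/\sqrt{v_1}>Q^{-1}(T)/\sqrt v$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:shape}\textup{(iii)}]
The bound never fails when $a=0$. When $0<a<1$, it fails exactly if $Q^{-1}(T)/\sqrt n>(a-p)/\sqrt{pq}$,
and Theorem~\ref{thm:probit} applies. When $a=1$, it fails exactly if $\ln Q(\sqrt{nq/p})-n\ln p>0$. This
expression is negative at $n=0$. It is convex in $n$, since $\ln Q(\sqrt s)$ has derivative
$-1/(2\sqrt sM(\sqrt s))$, which increases by \eqref{eq:mills}. So once positive, it stays positive.
\end{proof}

\begin{cor}
\label{cor:alln}
Let $a\in(0,1]$ be rational, $p\neq a$, and $k=an$. If $p\leq p^*(a)$, then \eqref{eq:slud} holds for
every admissible $n$. Otherwise there is a finite $N$ such that it holds exactly when $n\leq N$.
\end{cor}
\begin{proof}
In the first case $r\leq z$, and $T\geq Q(r)$ by Lemma~\ref{lem:omega} (or directly, if $a=1$). In the
second case $r>z$, both are proportional to $\sqrt n$, and it suffices to find one failure. If $p<a$,
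then $0<z<r$, and the Chernoff bound $T\leq e^{-r^2/2}$ is eventually below $Q(z)$. If $p>a$, then
$z<r<0$. Here $1-T\geq\P[B(p,n)=k-1]$, which has order $n^{-1/2}e^{-r^2/2}$, and eventually exceeds
$e^{-z^2/2}\geq1-Q(z)$.
\end{proof}

\begin{rem}
By Corollary~\ref{cor:alln} and Lemma~\ref{lem:curve}, the constant $1/4$ in Slud's condition (a) can be
raised to $p^*(1)=0.2846\ldots$ and no further. For a fair coin, the usual expansion of the Mills ratio
gives $Q(\sqrt{11})<4.6\cdot10^{-4}<2^{-11}$ and $Q(\sqrt{12})>2.6\cdot10^{-4}>2^{-12}$. By parts (ii)
and (iii) of Theorem~\ref{thm:shape}, a fair coin therefore satisfies \eqref{eq:slud} at every
$k\leq n$ exactly when $n\leq11$.
\end{rem}

\section{Relationship to Earlier Bounds}
\label{sec:related}
The closest earlier result is the inequality of Alfers and Dinges \cite{alfers}, given a complete proof
by Zubkov and Serov \cite{zubkov}. In the present notation it reads $0\leq\omega\leq1$. Combined with the
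elementary Lemma~\ref{lem:curve}, it already yields \eqref{eq:slud} for $p\leq p^*(a)$, so the first case
of Corollary~\ref{cor:alln}, and with it the constant $0.2846\ldots$, should be credited to that work. It
does not give \eqref{eq:slud} at any point where $r>z$. At $k=n/2$, for instance, it stops at $p=1/2$,
short of Telgarsky's range. The region $r>z$ is the one that Theorems~\ref{thm:central}
and~\ref{thm:shape} describe.

Several techniques are borrowed. Differentiating a difference of tails and counting sign changes is the
method of \cite{alfers,zubkov}. Wallace \cite{wallace} applied it to Student's distribution, and the
comparison in Appendix~\ref{sec:pf_central} is of his kind. Comparing individual binomial masses with
normal ones goes back at least to Slud. The variable $\eta$ comes from Temme's uniform expansions
\cite{temme}, and $g$ is the correction term in the Lugannani--Rice formula \cite{lugannani}.
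Theorem~\ref{thm:probit} resembles a monotonicity theorem of Harremo\"es \cite{harremoes} for gamma
distributions, in which $r$ rather than $r/\sqrt n$ is held fixed.

The numbers $R_{n,k}$ are due to Jogdeo and Samuels \cite{jogdeo}, who extended Ramanujan's problem on
the Poisson distribution and proved $1/3<R_{n,k}<1/2$ for $0<k<n/2$. The terms $1/3+k/(3n)$ appear in an
asymptotic expansion of Dmitriev and Zhukovskii \cite{dmitriev}. These results concern only the point
$p=k/n$. Theorem~\ref{thm:surplus} shows that, when $k\leq n/2$, this point is the worst among all
$p\leq k/n$.

There are also accurate estimates of $T$ itself. Those of Zhu, Li and Hayashi \cite{zhu} are within a
constant factor, and those of Gy\"orfi, Harremo\"es and Tusn\'ady \cite{gyorfi} are asymptotically exact
for fixed $a$ and $p$. McKay's \cite{mckay} has relative error $O((npq)^{-1/2})$. Such estimates can
decide \eqref{eq:slud} at a given point not too near the boundary, and McKay's offers another route to
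the cubic in the next section. Parts (i)--(iii) of Theorem~\ref{thm:shape} differ in being exact
statements, valid up to the boundary for every $n$.

\section{General Tails near the Center}
\label{sec:window}
The scale $n^{-1/3}$ of Theorem~\ref{thm:central} governs all thresholds within $O(n^{2/3})$ of $n/2$.

\begin{thm}
\label{thm:window}
When $k=n/2+\alpha n^{2/3}$ and $p=1/2+\beta n^{-1/3}$,
\[
\theta=\frac12-\frac{(\alpha-\beta)^2(\alpha+3\beta)}3+O(n^{-1/3})
\]
as $n\to\infty$, uniformly for $(\alpha,\beta)$ in a bounded set.
\end{thm}

The limiting boundary is thus $(\alpha-\beta)^2(\alpha+3\beta)=3/2$. Setting $\alpha=0$ recovers the
constant $2^{-1/3}$. Setting $\beta=0$ shows that the first failure for a fair coin occurs at
$k=n/2+((3/2)^{1/3}+o(1))n^{2/3}$.

\begin{proof}
Here $\eta=O(n^{-1/3})$ and $c=1/2+O(n^{-1/3})$, so \eqref{eq:omega} and Remark~\ref{rem:reflect} give
$\omega=1/2+O(n^{-1/3})$. This settles $\alpha=\beta$. Otherwise, put $a_s=p+s(a-p)$. By Taylor's formula
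for $D(\cdot,p)$,
\begin{align*}
\frac{r^2}{z^2}&=2\int_0^1\frac{(1-s)\,pq}{a_s(1-a_s)}\,ds\\
&=1+8n^{-2/3}\int_0^1(1-s)\left[(\beta+s(\alpha-\beta))^2-\beta^2\right]ds+O(n^{-4/3})\\
&=1+\tfrac23(\alpha-\beta)(\alpha+3\beta)n^{-2/3}+O(n^{-4/3}).
\end{align*}
Also $\sqrt v\,z=(\alpha-\beta)n^{2/3}(1+O(n^{-2/3}))$. Hence $r^2-z^2=O(n^{-1/3})$ and
\[
\sqrt v\,(r-z)=\tfrac13(\alpha-\beta)^2(\alpha+3\beta)+O(n^{-2/3}).
\]
Finally, $\kappa=1+O(1/n)$, and $r$ and $z$ have the same sign, so
\[
\theta-\omega=\frac{\sqrt v}\kappa\int_r^ze^{(r^2-u^2)/2}\,du
=\sqrt v\,(z-r)\big(1+O(n^{-1/3})\big).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:shape}\textup{(iv)}]
By Remark~\ref{rem:I}, only $\alpha>0$ and $|\beta|<\alpha$ need be considered. On this range the maximum
of $(\alpha-\beta)^2(\alpha+3\beta)$ is $256\alpha^3/243$, attained at $\beta=\alpha/9$, and it equals
$3/2$ exactly when $\alpha=9/8$. For large $n$, Theorem~\ref{thm:window} therefore shows that $I_{n,k}$
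is empty when $\alpha\leq9/8-\delta$, and nonempty when $9/8+\delta\leq\alpha\leq3$. It also shows that
\eqref{eq:slud} fails at $p=1/2$ and $k=\lceil n/2+2n^{2/3}\rceil$. By part (ii), $1/2\in I_{n,k}$ for
all larger $k<n$.
\end{proof}

\appendix
\section{Proof of Theorem~\ref{thm:central}}
\label{sec:pf_central}
Let $k=\lceil n/2\rceil$, $m=2k$ and $\eps=(2n)^{-1/3}$. In this appendix, $\kappa$ is the constant
belonging to the pair $(m,m/2)$. The proof has three parts.

\begin{proof}[Existence of $p_n$]
By Theorem~\ref{thm:shape}(i), it is enough to show that $I_{n,k}$ is empty. For even $n$ this is
Remark~\ref{rem:I}, so let $n$ be odd. If $1/2\leq p\leq a$, then $T\geq1/2\geq Q(z)$. If $p<1/2$, then
Remark~\ref{rem:conj} gives $T\geq Q(\sqrt{n+1}\,(1/2-p)/\sqrt{pq})$. This is at least $Q(z)$, because
$k-np\geq(n+1)(1/2-p)$.
\end{proof}

For the other two parts, take $p>1/2$ and write
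\[
\gamma=2p-1=\tanh\tau,\qquad w=\sinh\tau,\qquad
\rho=\sqrt{2\ln\cosh\tau}=\sqrt{\ln(1+w^2)}.
\]
Then $\rho\leq\tau$ and $d\rho/d\tau=\gamma/\rho$. Slud's bound reads $1-T\leq Q(-z)$. From $dT/dp=kb/p$,
\eqref{eq:mass} and \eqref{eq:parity},
\begin{align*}
\frac{dT}{d\tau}&=\kappa\sqrt n\,\frac{e^{-\tau}\phi(\sqrt n\rho)}{\cosh\tau},&
-z&=\sqrt n\,w&&(n\text{ even}),\\
\frac{dT}{d\tau}&=\kappa\sqrt{n+1}\,\frac{\phi(\sqrt n\rho)}{\cosh\tau},&
-z&=\sqrt n\,w-\frac{\cosh\tau}{\sqrt n}&&(n\text{ odd}).
\end{align*}

\begin{proof}[Proof of the lower bound in \eqref{eq:central}]
Let $\xi=\sqrt n\rho+1/\sqrt n$ for even $n$, and $\xi=\sqrt n\rho$ for odd $n$. The ratio of $dT/d\tau$
to $-dQ(\xi)/d\tau$ is, respectively,
\[
\kappa\,\frac\rho w\,e^{\rho-\tau+1/(2n)}\qquad\text{or}\qquad\kappa\,\frac\rho w\sqrt{1+1/n}.
\]
Both are at most $e^{1/(2n)}\rho/w$, which decreases in $w$. At $w=2\eps=(4/n)^{1/3}$ this quantity is at
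most $1$. Indeed, for $n\geq3$, use $\rho^2/w^2\leq(1+w^2)^{-1/2}$ and $1+w^2\geq1+3/n\geq e^{2/n}$. For
$n=2$, directly, $\rho^2/w^2=2^{-2/3}\ln(1+2^{2/3})<0.6<e^{-1/2}$.

Integrating from this point to $\tau=\infty$ gives $1-T\leq Q(\xi)$ at $w=2\eps$. At the same point,
$\ln(1+y)\geq y/(1+y/2)$ yields
\[
\rho\geq w(1+w^2/2)^{-1/2}\geq w-w^3/4=w-1/n,
\]
so $\xi\geq-z$ for either parity. Thus \eqref{eq:slud} holds at $w=2\eps$, where
\[
p-\frac12=\frac\eps{\sqrt{1+4\eps^2}}>\eps-2\eps^3=\eps-\frac1n.\qedhere
\]
\end{proof}

\begin{proof}[Proof of the upper bound in \eqref{eq:central}]
Take $\gamma=2\eps(1+\eps)$. Since $p_n<1$, it may be assumed that $\gamma<1$, and the task is to show
that \eqref{eq:slud} fails here. Put $A=\gamma/(1-\gamma^2)$. Then $A>2\eps$, $\tau\leq A$ and
$\rho^2\leq\gamma A$. Since $n\gamma^3=4(1+\eps)^3$,
\[
n(w^2-\rho^2)=n\sum_{j\geq2}\left(1-\frac1j\right)\gamma^{2j}
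\geq\frac{n\gamma^4}{2(1-\gamma^2)}=2A(1+\eps)^3.
\]

When $n$ is even, $\ln\kappa>-1/(3n)=-2\eps^3/3$ by \eqref{eq:mass}, and \eqref{eq:L} becomes
\begin{align*}
L&=\ln\kappa+\frac n2(w^2-\rho^2)-\tau-\rho^2\\
&>-\frac{2\eps^3}3+A\left[(1+\eps)^3-1-\gamma\right]>-\frac{2\eps^3}3+2\eps^2>0.
\end{align*}
The bound fails by Remark~\ref{rem:I}.

When $n$ is odd, $1-T=\P[B(q,n)\geq m/2]$. By \eqref{eq:parity} and Lemma~\ref{lem:omega} for the pair
$(m,m/2)$, this is at least $Q(\sqrt{n+1}\,\rho)$. On the other hand,
$-z=(n\gamma-1)/\sqrt{n(1-\gamma^2)}$ is positive, and $z^2>nw^2-2A$. Therefore
\[
z^2-(n+1)\rho^2>A\left[2(1+\eps)^3-2-\gamma\right]>0,
\]
which gives $1-T\geq Q(\sqrt{n+1}\,\rho)>Q(-z)$.
\end{proof}

\end{document}
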